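\documentclass[a4paper,reqno,12pt]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathsf{W}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[The diameter bound for the weight polytope]{A short proof of the diameter bound for the weight polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let a weighted game be given by a quota $0<q<1$ and non-negative weights with sum one and maximum $\Delta$. A theorem of Kurz bounds the $\Vert\cdot\Vert_1$-diameter of its weight polytope by $4\Delta/\min\{q,1-q\}$. We give a short, self-contained proof by rounding two explicit points of the unit cube to coalitions. It yields the theorem in its sharper known form: every point of the polytope is within distance $2\Delta/\min\{q,1-q\}$ of the given weights.
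\end{abstract}

\maketitle

\section{Introduction}
\label{sec_introduction}

Suppose that three parties hold $48$, $47$, and $5$ of the $100$ seats of a council, and that a motion needs $51$ votes. Any two parties can pass a motion and no party can do so alone. Hence the relative weights $(0.48,0.47,0.05)$ and $\left(\tfrac13,\tfrac13,\tfrac13\right)$ describe the same rule, although their $\Vert\cdot\Vert_1$-distance is $\tfrac{17}{30}$. Such a discrepancy cannot occur in an assembly with relative quota $\tfrac12$ in which nobody holds more than $1\%$ of the votes. There, all relative weight vectors describing the rule are within distance $0.04$ of the given one.

The general statement behind this is due to Kurz. Let $w$ be a non-negative weight vector with sum one and largest entry $\Delta$, let $0<q<1$ be the quota, and put $\mu=\min\{q,1-q\}$. The main theorem of \cite{kurz2018}, Theorem~4.4 there, gives the bound $4\Delta/\mu$ for the distance from $w$ to any other relative weight vector of the same game, together with a second bound for $q>\Delta$; see also the precursor \cite{approximating}. It also asserts the bound $4\Delta/\mu$ for the diameter of the weight polytope, which is the closure of the set of these vectors, cf.~\cite{kaniovski}. The revised version \cite{revised} lowers the bound for the distance from $w$ to $2\Delta/\mu$, from which the diameter bound follows by the triangle inequality. We prove all of these statements. The bounds are Kurz's, and our contribution is the proof.

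The earlier approach generalizes a lemma of Kurz, Napel, and Nohn on the nucleolus \cite[Lemma~1]{nucleolus}. To compare $w$ with a vector $x$, the players are sorted by the ratios $x_i/w_i$ and collected greedily until they form a winning coalition. The $x$-weight of this coalition is then estimated by two different computations, according to whether the process stops inside the set $\{i\mid x_i\le w_i\}$ or beyond it. This is Lemma~4.1 in both \cite{kurz2018} and \cite{revised}. It applies when the quota belonging to $x$ is at least $q$, so a further step is needed for smaller quotas. In \cite{kurz2018} that step is a second lemma with two more cases. Passing to the dual game can replace the second lemma, but not the first.

Our proof uses no ratios, no ordering of the players, and no second quota, and it treats boundary points of the polytope without a limit argument. Its one tool is the classical fact that a knapsack relaxation has an optimal solution with at most one fractional coordinate, see Dantzig \cite{dantzig}; we include its short proof. The greedy process solves such a relaxation, so the two approaches are related. The saving is that we never evaluate the optimum. We only compare it with an explicit feasible point, and this replaces both computations. Rounding fractional coalitions to winning and losing ones also appears in the work of Einy and Haimanko \cite{einy}, who study the existence of approximate weights.

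Section~\ref{sec_polytope} fixes the notation. Section~\ref{sec_lower} contains an example showing that the factor $2$ in $2\Delta/\mu$ cannot be lowered. The proof of the upper bounds, which does not depend on that example, is in Section~\ref{sec_upper}. We turn to power indices in Section~\ref{sec_applications} and close with Section~\ref{sec_conclusion}.

\section{Weighted games and their weight polytopes}
\label{sec_polytope}

Subsets of the player set $N=\{1,\dots,n\}$ are called \emph{coalitions}. We write $\one_S\in\{0,1\}^n$ for the incidence vector of a coalition $S$ and abbreviate $\one=\one_N$. For $x,z\in\mathbb{R}^n$ let $x\cdot z=\sum_i x_iz_i$, $x(S)=x\cdot\one_S$, and $\Vert x\Vert_1=\sum_i|x_i|$. A vector $x$ is \emph{normalized} if $x\in\mathbb{R}^n_{\ge0}$ and $x(N)=1$.

A normalized vector $w$ and a quota $0<q\le1$ define the \emph{weighted game} $v=[q;w]$, in which a coalition $S$ is \emph{winning} if $w(S)\ge q$ and \emph{losing} otherwise. The pair $(q;w)$ is a \emph{normalized representation} of $v$, and its maximum weight is $\Delta(w)=\max_i w_i>0$.

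\begin{Definition}
The \emph{weight polytope} $\W(v)$ of a weighted game $v$ consists of all normalized vectors $x$ with $x(T)\le x(S)$ for every losing coalition $T$ and every winning coalition $S$. Its \emph{diameter} is
$$
  \diam(\W(v))=\max\left\{\Vert x-x'\Vert_1 \mid x,x'\in\W(v)\right\}.
$$
\end{Definition}

Since $x$ is non-negative, one gets the same set by using only maximal losing and minimal winning coalitions, as Kurz does. If $(\bar q;\bar w)$ is any normalized representation of $v$, then $\bar w\in\W(v)$, because $\bar w(T)<\bar q\le\bar w(S)$ for losing $T$ and winning $S$.

For normalized $w$ and $x$ the entries of $x-w$ sum to zero, so that
\begin{equation}
  \label{eq_distance}
  \Vert w-x\Vert_1=2\bigl(x(A)-w(A)\bigr)\le 2,
  \qquad\text{where } A=\{i\in N\mid x_i>w_i\}.
\end{equation}

\section{A worst case lower bound}
\label{sec_lower}

Varying a single weight in a simple majority game shows which constant one can hope for.

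\begin{Lemma}
  \label{lemma_lower}
  For every $\gamma<2$ there are an integer $n$ and normalized $w,\bar w\in\mathbb{R}^n$ such that, with $q=\tfrac12$, we have $[q;w]=[q;\bar w]$ and
  $$
    \Vert w-\bar w\Vert_1>\frac{\gamma\,\Delta(w)}{\min\{q,1-q\}}.
  $$
\end{Lemma}
\begin{proof}
  Let $n=2k+1\ge3$ and $0<t<2$. Under the weights $(t,1,\dots,1)$, any $k+1$ players have weight at least $k+\min\{t,1\}>k+\tfrac t2$, and any $k$ players have weight at most $k-1+\max\{t,1\}<k+\tfrac t2$. So all the vectors $w^{(t)}=\frac{1}{2k+t}(t,1,\dots,1)$ define the same game for $q=\tfrac12$. Take $w=w^{(t)}$ and $\bar w=w^{(2-t)}$. As $t\to0$, we have $\Vert w-\bar w\Vert_1\to\frac{2}{k+1}$ and $\Delta(w)/\min\{q,1-q\}\to\frac1k$. It remains to choose $k$ with $\frac{2k}{k+1}>\gamma$ and then $t$ small enough.
\end{proof}

\section{Upper bounds for the diameter}
\label{sec_upper}

We first record the standard rounding step.

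\begin{Lemma}
  \label{lemma_rounding}
  Let $w,x\in\mathbb{R}^n$ be normalized, $\Delta=\Delta(w)$, and $z\in[0,1]^n$. Then there are
  \begin{itemize}
    \item[(i)] a coalition $S$ with $w(S)>w\cdot z-\Delta$ and $x(S)\le x\cdot z$, and
    \item[(ii)] a coalition $T$ with $w(T)<w\cdot z+\Delta$ and $x(T)\ge x\cdot z$.
  \end{itemize}
\end{Lemma}
\begin{proof}
  The polytope $P=\{y\in[0,1]^n\mid w\cdot y=w\cdot z\}$ contains $z$. A vertex $y$ of $P$ has at most one non-integer coordinate. Otherwise, take $d\neq0$ supported on two such coordinates with $w\cdot d=0$; then $y\pm\varepsilon d\in P$ for small $\varepsilon>0$, which is impossible at a vertex. So rounding a vertex $y$ down or up to an incidence vector changes $w\cdot y$ by less than $\Delta$. For~(i), round down a vertex that minimizes $x\cdot y$ on $P$. For~(ii), round up a vertex that maximizes it. Since $x\ge0$, the inequalities for $x$ follow.
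\end{proof}

The theorem results from applying this to two points placed symmetrically about $q\one$.

\begin{Theorem}
  \label{thm_main}
  Let $w$ be normalized, $\Delta=\Delta(w)$, $0<q<1$, and $\mu=\min\{q,1-q\}$. Then every $x\in\W([q;w])$ satisfies
  $$
    \Vert w-x\Vert_1\le\frac{2\Delta}{\mu}.
  $$
\end{Theorem}
\begin{proof}
  Take $A$ as in (\ref{eq_distance}) and put $c=w(A)+\Delta/\mu>0$. We have to show $x(A)\le c$, so we may assume $c\le1$. Then the entries of
  $$
    u=\mu\,(\one_A-c\one)
  $$
  lie in $[-\mu,\mu]$, so that $q\one\pm u\in[0,1]^n$. Moreover, $w\cdot u=\mu\,(w(A)-c)=-\Delta$. Hence Lemma~\ref{lemma_rounding}(i) for $q\one-u$ and Lemma~\ref{lemma_rounding}(ii) for $q\one+u$ give coalitions $S$ and $T$ with $w(T)<q<w(S)$ and
  $$
    q+x\cdot u\;\le\; x(T)\;\le\; x(S)\;\le\; q-x\cdot u.
  $$
  Here the middle inequality holds because $T$ is losing and $S$ is winning. Therefore $0\ge x\cdot u=\mu\,(x(A)-c)$.
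\end{proof}

This contains every assertion of \cite[Theorem~4.4]{kurz2018}.

\begin{Corollary}
  \label{cor_kurz}
  Let $w,\bar w$ be normalized, $\Delta=\Delta(w)$, and $0<q,\bar q<1$ with $[q;w]=[\bar q;\bar w]$. Then both $\Vert w-\bar w\Vert_1$ and $\diam(\W([q;w]))$ are at most
  $$
    \min\left\{2,\frac{4\Delta}{\min\{q,1-q\}}\right\}.
  $$
  If $q>\Delta$, then also
  $$
    \Vert w-\bar w\Vert_1\le\frac{2\Delta}{\min\{q-\Delta,1-q\}}.
  $$
\end{Corollary}
\begin{proof}
  For $x,x'\in\W([q;w])$, Theorem~\ref{thm_main} gives $\Vert x-x'\Vert_1\le\Vert x-w\Vert_1+\Vert w-x'\Vert_1\le4\Delta/\mu$, and (\ref{eq_distance}) gives $\Vert x-x'\Vert_1\le2$. As $w,\bar w\in\W([q;w])$, the first claim follows. For the second, apply Theorem~\ref{thm_main} to $x=\bar w$ and use $0<\min\{q-\Delta,1-q\}\le\mu$.
\end{proof}

\section{Applications}
\label{sec_applications}

Let $\varphi$ be a power index, that is, a map assigning a vector in $\mathbb{R}^n_{\ge0}$ to each weighted game with $n$ players. Let $w$ be normalized and $0<q<1$. Whenever $\varphi([q;w])\in\W([q;w])$, Theorem~\ref{thm_main} gives
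\begin{equation}
  \label{eq_power}
  \Vert w-\varphi([q;w])\Vert_1\le\frac{2\Delta(w)}{\min\{q,1-q\}},
\end{equation}
which recovers the bound of \cite[Corollary~5.1]{revised}. For the nucleolus, the relevant hypothesis involves winning coalitions only. Half of the above argument handles this situation and reproves \cite[Lemma~4.1]{kurz2018}, including its refined denominator.

\begin{Proposition}
  \label{prop_one_sided}
  Let $w,x$ be normalized, $\Delta=\Delta(w)$, and $0<q<1$. If $x(S)\ge q$ for all winning coalitions $S$ of $[q;w]$, then
  $$
    \Vert w-x\Vert_1\le\frac{2\Delta}{\min\{q+\Delta,1-q\}}.
  $$
\end{Proposition}
\begin{proof}
  Define $A$, $c$, and $u$ as in the proof of Theorem~\ref{thm_main}, with $m=\min\{q+\Delta,1-q\}$ in place of $\mu$. Again we have to show $x(A)\le c$ and may assume $c\le1$, so that $\Delta\le mc\le m$. Each entry of $z=q\one-u$ equals $q+mc-m$ or $q+mc$, and hence lies between $q+\Delta-m\ge0$ and $q+m\le1$. Since $w\cdot z=q+\Delta$, Lemma~\ref{lemma_rounding}(i) gives a winning coalition $S$ with $q\le x(S)\le q-x\cdot u$. Thus $0\ge x\cdot u=m\,(x(A)-c)$.
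\end{proof}

A normalized vector that maximizes the smallest weight of a winning coalition satisfies the hypothesis of Proposition~\ref{prop_one_sided}, since $w$ itself achieves at least $q$. If no single player is winning, then the nucleolus \cite{schmeidler} is such a vector. Otherwise $\Delta(w)\ge q$, and the right-hand side of (\ref{eq_power}) is at least $2$. So we also recover the result of \cite{nucleolus} that (\ref{eq_power}) holds for the nucleolus.

\section{Conclusion}
\label{sec_conclusion}

For normalized weights and $0<q<1$, Kurz's diameter bound follows from rounding the two points $q\one\pm u$. The proof also explains the shape of the bound: $\Delta$ bounds the cost of rounding one coordinate, and $\min\{q,1-q\}$ is the distance from $q\one$ to the boundary of the unit cube. By Lemma~\ref{lemma_lower}, the constant $2$ in Theorem~\ref{thm_main} is optimal. For the diameter, these two results place the optimal constant between $2$ and $4$; we do not determine it.

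\end{document}
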